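# How Many Internal Nodes Does a Hierarchy Need? Worst-Case Rates for the Tree-Sampling Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Flexible Probabilistic Hierarchy model (FPH) maximizes the Tree-Sampling Divergence (TSD) with a fixed budget of $k$ internal nodes. We determine how much this budget can cost relative to the best unrestricted hierarchy. Consider weighted graphs whose Rényi information of order $\alpha\in(1,\infty]$ is at most $\log\kappa$, and let $2\le\kappa\le k$. For every fixed $\alpha\ne3$, the worst-case loss is $\Theta\big((\kappa/k)^{\min\{2/3,\,1-1/\alpha\}}\big)$. At $\alpha=3$ we determine it up to a polylogarithmic factor. The lower bound with exponent $2/3$ holds on connected simple graphs and applies to FPH's relaxed objective. If the same probabilistic model is instead scored by the likelihood of its mean reconstruction, the loss is $\Theta\big((\kappa/k)^{1-1/\alpha}\big)$. For $\alpha=\infty$ this reduces the budget needed for a small loss $\varepsilon$ from order $\kappa\varepsilon^{-3/2}$ to order $\kappa\varepsilon^{-1}$. Finally, we construct weighted graphs with self-loops on which pruning an optimal hierarchy to a sublinear number of nodes loses almost all of its TSD.

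## 1 Introduction

A full dendrogram has about as many internal nodes as the graph has vertices, so useful hierarchies of large graphs must be much smaller. Zügner et al. (2022) learn small hierarchies directly. Their model, FPH, has $k$ internal nodes (their $n'$), and they evaluate it on $m$ edges in time $O(mk^2)$. They observe that the TSD grows with $k$, and they suggest choosing $k$ at the elbow of this curve.

Better optimization can raise the curve only as far as the best hierarchy with $k$ internal nodes. We study how quickly this ceiling approaches the unrestricted optimum, and whether a different use of the model can approach it faster.

**Related work.** Charpentier & Bonald (2019) introduced the TSD, building on Bonald & Charpentier (2018). They also proposed compressing a dendrogram by greedily merging internal nodes, which Zügner et al. use for their linkage baselines. Zügner et al. show that their relaxation, Soft-TSD, has the same optimum as the discrete problem. Kollovieh et al. (2024) show the same for the expected TSD. These results compare objectives at one fixed budget. We know of no earlier rate for the loss caused by the budget itself.

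The closest quantitative results concern channel quantization. For a binary-input channel, the worst-case loss of mutual information with $k$ output letters is $\Theta(k^{-2})$, and greedy merging attains it (Tal, 2017; Kartowsky & Tal, 2017). A hierarchy also quantizes a likelihood ratio, but its cells must be the lowest-common-ancestor classes of a tree. This constraint changes the exponent and can make merging fail.

We use several classical ideas: quantization under a moment condition (Pierce, 1970), partitioning a tree into small pieces (Frederickson, 1985), the high rank of perturbed identity matrices (see Alon, 2009), and Aczél's inequality. Our hard instance contains a weighted threshold graph (Chvátal & Hammer, 1977). Attaching a density to each internal node goes back at least to Clauset et al. (2008). Averaging densities over random assignments is the principle of mixed-membership models (Airoldi et al., 2008).

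**Contributions.** We **(1)** find the worst-case cost of a node budget under a Rényi information bound, with matching bounds at every order except the transition point $\alpha=3$. We **(2)** show that a different score for the same model has a polynomially better rate when $\alpha>3$, and that this rate is tight. We **(3)** show that pruning an optimal hierarchy has no comparable guarantee.

## 2 Preliminaries

A graph $G$ has $n$ vertices $V$, symmetric nonnegative weights and positive degrees. Self-loops are allowed unless we say otherwise. Normalizing the weights gives a distribution $P$ on ordered pairs, with marginal $\pi$. Put $Q=\pi\otimes\pi$ and $\rho=P/Q$. An expectation $\mathbb E$ without a subscript is over $Q$. The mutual information is $I=\mathbb E[\rho\log\rho]$. Logarithms are natural, and $c,C$ denote positive constants that depend at most on $\alpha$.

**Discrete hierarchies.** A hierarchy $T$ is a rooted tree with leaf set $V$. We write $u\wedge v$ for the lowest common ancestor (LCA). As in FPH, an internal node may have a single child, and $u\wedge u$ is the parent of $u$.

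The *cluster* $V_z$ of an internal node $z$ is the set of leaves below it, and its *mass* is $\pi(V_z)$. Its *cell* is

$$\{(u,v):u\wedge v=z\}=V_z^2\setminus\bigcup_{z'\text{ internal child of }z}V_{z'}^2 .\tag{1}$$

Let $p(z)$ and $q(z)$ be the probabilities of this cell under $P$ and $Q$, and let $r_z=p(z)/q(z)$. Empty cells are ignored. Then

$$\mathrm{TSD}(T)=\mathrm{KL}(p\|q)=\sum_zp(z)\log r_z .$$

We write $\mathrm{TSD}_k$ for the maximum over hierarchies with at most $k$ internal nodes, and $\mathrm{TSD}_*$ for the maximum over all hierarchies.

**Probabilistic hierarchies.** In FPH, the internal nodes are ordered. Every leaf independently draws an internal node as its parent, and every non-root internal node independently draws a later one. The matrices $A$ and $B$ hold these probabilities. Soft-TSD is the divergence between the means of $p$ and $q$ over the random tree. By convexity of KL it is at most the expected TSD. Both objectives therefore have maximum $\mathrm{TSD}_k$.

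**Reconstruction scores.** Let $d(a,b)=a\log(a/b)-a+b$, with $0\log0=0$. We use the standard bounds

$$\frac{(a-b)^2}{2\max\{a,b\}}\le d(a,b)\le\frac{(a-b)^2}{b}.\tag{2}$$

For $g:V^2\to[0,\infty)$ define

$$\Lambda(g)=\mathbb E[\rho\log g-g+1]=I-\mathbb E\,d(\rho,g).$$

The best rescaling of $g$ has $\mathbb Eg=1$, and then $\Lambda(g)=I-\mathrm{KL}(P\|gQ)$. Thus $\Lambda$ measures how well $gQ$ reconstructs the graph.

A *$T$-kernel* is a nonnegative function of $u\wedge v$. One example is $\rho_T(u,v)=r_{u\wedge v}$. Every $T$-kernel satisfies

$$\Lambda(g)=\mathrm{TSD}(T)-\mathbb E\,d(\rho_T,g)\le \mathrm{TSD}(T).\tag{3}$$

Directly from the definition,

$$g\ge h\quad\Longrightarrow\quad\Lambda(g)\ge\Lambda(h)-\mathbb E[g-h].\tag{4}$$

**Effective number of clusters.** A graph with many components needs many internal nodes, so any rate must involve a size parameter. For $1<\alpha\le\infty$ let

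$$\beta=1-1/\alpha,\qquad \kappa_\alpha(G)=\|\rho\|_{L^\alpha(Q)}^{1/\beta}.$$

The *Rényi information* $\log\kappa_\alpha$ is the Rényi divergence of order $\alpha$ of $P$ from $Q$. It is nondecreasing in $\alpha$ and at least $I$. A simple $D$-regular graph has $\kappa_\alpha=n/D$ for all $\alpha$. Every simple graph has $\kappa_2=2\sum_{\{u,v\}\in E}1/(\deg u\,\deg v)$.

## 3 The Cost of a Node Budget

**Outline.** Sec. 3.1 gives the rate for the TSD, and hence for Soft-TSD and the expected TSD. Sec. 3.2 improves it by changing the score. Sec. 3.3 treats pruning. The main hard instance is described in Sec. 4.

### 3.1 Optimal hierarchies with $k$ internal nodes

**Definition 1** (Budget loss). $\Delta_\alpha(\kappa,k)=\sup\{\mathrm{TSD}_*(G)-\mathrm{TSD}_k(G):\kappa_\alpha(G)\le\kappa\}$.

**Theorem 1.** *Let $1<\alpha\le\infty$ and $2\le\kappa\le k$. If $\alpha\ne3$, then*

$$c\,(\kappa/k)^{\min\{2/3,\beta\}}\le\Delta_\alpha(\kappa,k)\le C\,(\kappa/k)^{\min\{2/3,\beta\}}.$$

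*If $\alpha=3$, the same holds with an extra factor $(1+\log(k/\kappa))^{5/3}$ in the upper bound. For $\alpha\ge3$, the lower bound is attained by connected simple graphs. (See proof in App. A.2, A.4 and A.7.)*

The bounds do not involve $n$. For $0<\varepsilon\le1$, a budget of $O(\kappa_2\varepsilon^{-2})$ comes within $\varepsilon$ of $\mathrm{TSD}_*$ on every graph. On simple $D$-regular graphs, $O((n/D)\varepsilon^{-3/2})$ suffices.

The exponent $2/3$ comes from long paths in the tree. Cut such a path into $a$ segments, round its ratios $r_z$ to $b$ levels, and sort each segment by level. This uses $ab$ nodes. Sorting costs about $1/a$ and rounding about $1/b^2$, so the best choice is $a=b^2$. The lower bound shows that no other tree shape does better.

### 3.2 Scoring the mean reconstruction

By (3), the TSD is the best score of a $T$-kernel. This description extends to probabilistic hierarchies in a way that differs from Soft-TSD.

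**Definition 2** (Mixture score). *For a probabilistic hierarchy $(A,B)$ with at most $k$ internal nodes and values $\theta_z\ge0$, let*

$$g_{A,B,\theta}(u,v)=\sum_z\theta_z\Pr[u\wedge v=z].$$

*Let $\mathrm{MIX}_k=\sup\Lambda(g_{A,B,\theta})$. Define $\Delta^{\mathrm{mix}}_\alpha$ as in Definition 1, with $\mathrm{MIX}_k$ in place of $\mathrm{TSD}_k$.*

Deterministic hierarchies show that $\mathrm{MIX}_k\ge\mathrm{TSD}_k$. Evaluating the score needs only the LCA probabilities of the edges and the mean of $q$, which FPH already computes.

**Theorem 2.** *For $1<\alpha\le\infty$ and $2\le\kappa\le k$,*

$$c\,(\kappa/k)^{\beta}\le\Delta^{\mathrm{mix}}_\alpha(\kappa,k)\le C\,(\kappa/k)^{\beta}.$$

*The upper bound is attained with deterministic $B$ and at most two possible parents per leaf. (See proof in App. A.3 and A.4.)*

In particular, take $\alpha=\infty$. On the hard graphs of Theorem 1, every value of Soft-TSD is $\Omega((\kappa/k)^{2/3})$ below $\mathrm{TSD}_*$, while $\mathrm{MIX}_k\ge\mathrm{TSD}_*-O(\kappa/k)$. The gain comes from storing one probability per leaf, which interpolates between two densities. Soft-TSD cannot reward this, because its maximum is attained by a discrete tree.

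### 3.3 Pruning

A *pruning* of $T$ is a hierarchy all of whose clusters are clusters of $T$. Any sequence of merges of internal nodes into their parents produces one.

**Theorem 3.** *There are absolute constants $c,C>0$ and, for infinitely many $n$, a weighted $n$-vertex graph with self-loops such that $\kappa_\infty\le3/2$, $\mathrm{TSD}_*\ge c$, and the following holds. If $T$ attains $\mathrm{TSD}_*$, then every pruning of $T$ with at most $k$ internal nodes has TSD at most $Ck/n$. (See proof in App. A.8.)*

On these graphs, Theorem 1 retains 99% of the optimum with a constant number of nodes. Pruning an optimal hierarchy needs $\Omega(n)$ nodes to retain 1%.

### 3.4 Further considerations

**Small budgets.** Below $\kappa$, the worst-case loss is logarithmic.

**Proposition 4.** *For $1<\alpha\le\infty$, $\kappa\ge2$ and $1\le k\le\kappa$, we have $|\Delta_\alpha(\kappa,k)-\log(\kappa/k)|\le C$. (See proof in App. A.9.)*

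**Scope.** Our upper bounds are explicit transformations of any given hierarchy. They do not find an optimal one. All rates are worst-case and the constants are not optimized, so we make no claim about particular datasets.

## 4 A Hard Family of Graphs

We want a graph whose optimal hierarchy is a long path with rapidly varying ratios. The obstacle is that every row of $\rho$ must have mean one. We correct the row means with a large set of padding vertices, and then show that no hierarchy profits from the correction.

**Construction.** Fix $\mu=240^{-2}$ and $\nu=\mu/(1-\mu)$. Take labels $y_1,\dots,y_L$ with $1/4\le|y_i|\le1/2$. Let $n_0$ be a multiple of $L/\mu$. Split $n_0$ vertices into *types* $U_1,\dots,U_L$, each of size $\mu n_0/L$, and a remainder $X$. Put $U=\bigcup_iU_i$ and

$$f(u,v)=y_{\max\{i,j\}}\qquad(u\in U_i,\ v\in U_j).$$

Let $f_1(u)$ be the mean of $f(u,\cdot)$ over $U$, and let $f_0$ be the mean of $f_1$. The graph $H$ has symmetric weights

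$$\rho(u,v)=1+f(u,v),\qquad\rho(u,x)=1-\nu f_1(u),\qquad\rho(x,x')=1+\nu^2f_0$$

for $u,v\in U$ and $x,x'\in X$. Since $(1-\mu)\nu=\mu$, every row has mean one. Hence $\pi$ is uniform and these weights equal $P/Q$. They lie in $[1/2,3/2]$.

**The optimal hierarchy.** Let $T^*$ contain a path $z_1,\dots,z_L$, listed from the bottom, with the vertices of $U_i$ attached to $z_i$. The root has two children: $z_L$ and a node to which all of $X$ is attached. The kernel $\rho^*=\rho_{T^*}$ equals $\rho$ on $U^2\cup X^2$, and equals $1-\nu f_0$ elsewhere.

**Lemma 5** (Stability). *Every hierarchy $T$ of $H$ satisfies*

$$\mathrm{TSD}(T^*)-\mathrm{TSD}(T)\ge\tfrac16\,\mathbb E(\rho_T-\rho^*)^2 .$$

*(See proof in App. A.5.)*

**Periodic labels.** Let $b$ be even and $L=b^3$. Let the labels cycle with period $b$ through the $b$ numbers $\pm\big(\frac14+\frac{j}{2b}\big)$, $1\le j\le b/2$.

**Lemma 6** (Incompressibility). *With periodic labels, let $T$ be any hierarchy of $H$, $g$ any $T$-kernel and $F$ any set of internal nodes. For independent uniform $u,v\in U$,*

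$$\mathbb E_{u,v}\Big[(g(u,v)-\rho(u,v))^2+\mathbf 1[u\wedge v\notin F]\Big]\ge\frac1{48b^2}\Big(\frac12-\frac{|F|}{L}\Big).$$

*(See proof in App. A.6.)*

Taking $b^3\approx4k$ gives the exponent $2/3$. To obtain the dependence on $\kappa$, we use many copies of $H$. The set $F$ lets us charge each internal node to a single copy.

## 5 Conclusion

Under a Rényi information bound of order above three, the worst-case cost of a node budget decays as $k^{-2/3}$, and no optimizer of Soft-TSD can improve this. Scoring the mean reconstruction improves the rate to $k^{-(1-1/\alpha)}$. That rate is in turn limited by the low rank of FPH's formula for LCA probabilities. The exact logarithmic factor at $\alpha=3$ in Theorem 1 remains open.

## A Proofs

### A.1 Preparation for the upper bounds

Let $\kappa_\alpha(G)\le\kappa$ and let $T$ be any hierarchy. Insert a new parent above each leaf, suppress nodes whose only child is internal, and split nodes with more than two children. This refines the partition into cells, so by (3) the TSD does not decrease. We may thus assume that every internal node is either *unary*, with one leaf child, or *binary*, with two internal children.

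Given $\delta\in(0,1)$, call an internal node *heavy* if its mass exceeds $\delta$, and *light* otherwise. The maximal light clusters are disjoint, so

$$\sum_{z\text{ light}}q(z)\le\delta.\tag{5}$$

For a cap $t>0$ let $\tau=\sum_zp(z)\log^+(r_z/t)$. For finite $\alpha$, Jensen's inequality gives

$$\sum_zq(z)r_z^\alpha\le\mathbb E\rho^\alpha\le\kappa^{\alpha-1}.\tag{6}$$

Since $\log^+x\le x^{\alpha-1}/(\alpha-1)$, the choice $t=\kappa^\beta\delta^{\beta-1}$ yields

$$t\delta=(\kappa\delta)^\beta,\qquad\tau\le C(\kappa\delta)^\beta.\tag{7}$$

This also holds for $\alpha=\infty$, where $t=\kappa$ and $\tau=0$.

We need the following version of Pierce's quantization bound.

**Lemma 7.** *Let $1<\alpha<\infty$, $s>0$ and $b\in\mathbb N$, and put $\psi(r)=s+r^\alpha s^{1-\alpha}$. There is a map $\varphi:[0,\infty)\to(0,\infty)$ with at most $Cb$ values such that $\varphi\le2\psi$ and $d(r,\varphi(r))\le C\psi(r)/b^2$.*

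*Proof.* By homogeneity take $s=1$. On $[0,1]$, round up to the grid $(i/b)^2$, $1\le i\le b$. By (2), $d\le4(\sqrt\varphi-\sqrt r)^2\le4/b^2$.

Let $n_l=b\,2^{-l(\alpha-1)/2}$, and let $l_*$ be the least integer $l\ge0$ with $n_l<1$. For $0\le l<l_*$, cut $(2^l,2^{l+1}]$ into $\lceil n_l\rceil$ equal intervals and round up. Then $d\le2^l/n_l^2\le r^\alpha/b^2$. This uses at most $\sum_l2n_l\le Cb$ values.

For $r>2^{l_*}$ put $\varphi=2^{l_*}$. Then $d\le r\log(r/\varphi)\le r^\alpha/((\alpha-1)b^2)$. In all cases $\varphi\le\max\{1,2r\}\le2\psi$. ∎

### A.2 Upper bound in Theorem 1

Since $\kappa_4\le\kappa_\infty$, we may assume $\alpha<\infty$. Let $N=2^J$ with $J\ge1$, let $\delta=1/N$, and fix positive integers $b_0,\dots,b_{J-1}$.

**Scales.** For $0\le j<J$, let $Z_j$ be the set of binary nodes with mass in $(2^{-j-1},2^{-j}]$. Only the heavier child of such a node can belong to $Z_j$. Hence $Z_j$ consists of vertical paths whose top clusters are disjoint. There are at most $2^{j+1}$ paths, and $\sum_{z\in Z_j}q(z)\le2^{-j}$.

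Call the lighter child of $z\in Z_j$ its *side child*, breaking ties arbitrarily, and let $m_z$ be its mass. The other child has mass above $2^{-j-2}$. Therefore

$$q(z)\ge2^{-j-1}m_z,\qquad p(z)\le2m_z,\qquad r_z\le2^{j+2}.\tag{8}$$

Put $K_j=\min\{\kappa,2^{j+2}\}$. By (6), (8) and $\sum_zq(z)r_z=1$, we have $\sum_{Z_j}q(z)r_z^\alpha\le K_j^{\alpha-1}$. Take $\varphi_j,\psi_j$ from Lemma 7 with $b=b_j$ and $s=K_j^\beta2^{j/\alpha}$. Then

$$\sum_{z\in Z_j}q(z)\psi_j(r_z)\le2(K_j2^{-j})^\beta\le8E_j,\qquad E_j:=\min\{1,(\kappa2^{-j})^\beta\}.\tag{9}$$

**Step 1: rounding.** Define a $T$-kernel $h$ by

- $h_z=t$ at light nodes;
- $h_z=\min\{r_z,t\}$ at heavy unary nodes;
- $h_z=\min\{\varphi_j(r_z),t\}$ for $z\in Z_j$.

We have $d(r,t)\le t+r\log^+(r/t)$. We also have $d(r,\min\{a,t\})\le d(r,a)+r\log^+(r/t)$. Indeed, $d(r,\cdot)$ increases on $[r,\infty)$, and $d(r,t)\le r\log(r/t)$ when $r>t$. So (3), (5) and (9) give

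$$\mathrm{TSD}(T)-\Lambda(h)\le t\delta+\tau+C\sum_jE_j/b_j^2 .$$

**Step 2: sorting.** The side masses along a path of $Z_j$ sum to at most $2^{-j}$. Cut the path greedily into maximal consecutive segments, each of which is a single node or has total side mass at most $2^{-j}/b_j^2$. Any two consecutive segments together exceed this threshold, so there are at most $2b_j^2+1$ segments.

Replace each segment by a chain with one node for each distinct value $h_z$ in the segment, with values increasing toward the root. Attach the side child of $z$ to the chain node of value $h_z$. Attach the remaining child of the segment's bottom node to the bottom of the chain.

The kernel changes only on pairs that lie in the side children of distinct nodes $z,z'$ of one segment. There it rises from $h_z$ or $h_{z'}$ to $\max\{h_z,h_{z'}\}$. By (8) and (9), the mean of the kernel increases at scale $j$ by at most

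$$\sum_{\substack{z\ne z'\\ \text{in one segment}}}m_zm_{z'}(h_z+h_{z'})\le\frac{2\cdot2^{-j}}{b_j^2}\sum_{Z_j}m_zh_z\le\frac4{b_j^2}\sum_{Z_j}q(z)h_z\le\frac{CE_j}{b_j^2}.$$

**Step 3: packing.** The maximal light subtrees of $T$ are still intact and now hang from chain nodes. At each chain node, gather them into groups of mass at most $2\delta$, all but at most one of mass above $\delta$. Replace each group by one node of value $t$, with all its leaves attached directly. No earlier value exceeds $t$, so the kernel again only rises. Its mean rises by at most $2t\delta$.

**Totals.** There are at most $C\sum_j2^jb_j^3$ chain nodes and at most $N$ heavy unary nodes. The number of groups is at most $N$ plus the number of chain nodes. By (3) and (4), the resulting hierarchy $T'$ satisfies

$$\#\text{internal nodes}\le C\Big(N+\sum_j2^jb_j^3\Big),\qquad\mathrm{TSD}(T)-\mathrm{TSD}(T')\le3t\delta+\tau+C\sum_j\frac{E_j}{b_j^2}.\tag{10}$$

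**Allocating the budget.** Choose $t$ as in (7). Given positive numbers $N_j$ with $\sum_jN_j\le CN$, set $b_j=\lceil(N_j/2^j)^{1/3}\rceil$. Then $T'$ has at most $C_0N$ internal nodes, for a constant $C_0\ge1$ depending only on $\alpha$. Its loss is at most

$$C(\kappa/N)^\beta+C\sum_ja_j(N/N_j)^{2/3},\qquad a_j:=E_j(2^j/N)^{2/3}.$$

If $k<2C_0$, the theorem follows from $\mathrm{TSD}_*\le I\le\log\kappa\le\log k$. Otherwise let $N$ be the largest power of two with $C_0N\le k$. Then $\kappa/N\le2C_0\kappa/k$, so the first term obeys the claimed bound. For the sum, put $\gamma=|\beta-2/3|$.

- **$\alpha>3$.** With $j_0=\log_2\kappa$, we have $a_j\le(\kappa/N)^{2/3}2^{-\gamma|j-j_0|}$. Take $N_j=N2^{-\gamma|j-j_0|}$. The sum is at most $(\kappa/N)^{2/3}\sum_j2^{-\gamma|j-j_0|/3}\le C(\kappa/N)^{2/3}$.
- **$\alpha<3$.** We have $a_j\le(\kappa/N)^\beta2^{-\gamma(J-j)}$. Take $N_j=N2^{-\gamma(J-j)}$. In the same way, the sum is at most $C(\kappa/N)^\beta$.
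- **$\alpha=3$.** Let $\ell=1+\log(k/\kappa)$ and $N_j=(N/\ell)\min\{1,(2^j/\kappa)^{1/2}\}$. There are $O(\ell)$ scales with $2^j\ge\kappa$, and each contributes $(\ell\kappa/N)^{2/3}$. Every other scale contributes this amount times $(2^j/\kappa)^{1/3}$. The sum is at most $C\ell^{5/3}(\kappa/N)^{2/3}$.

Applying this to an optimal $T$ completes the proof. ∎

### A.3 Upper bound in Theorem 2

For $k\le11$, use $\mathrm{TSD}_*\le\log k$. Otherwise let $\delta=11/k$, take $t$ from (7), and let $T$ be optimal. Set $h_z=t$ at light nodes and $h_z=\min\{r_z,t\}$ at heavy nodes. As in Step 1 above, $\Lambda(h)\ge\mathrm{TSD}(T)-t\delta-\tau$.

Call a heavy node a *link* if it has exactly one heavy internal child. Fewer than $1/\delta$ heavy nodes have no such child, and fewer still have two. So there are fewer than $2/\delta$ heavy non-links. The links form fewer than $2/\delta$ vertical paths, since each path ends directly above a different heavy non-link.

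The light children of links have disjoint clusters. Cut each path into segments whose light children have total mass at most $2\delta$, with this mass above $\delta$ in all but the last segment. In total there are fewer than $3/\delta$ segments.

Consider one segment, and let $S$ be the union of its light clusters. Replace the segment and its light subtrees by three nodes:

- a top node $z_+$ of value $t$;
- a child $z_0$ of $z_+$, of value $0$, to which the heavy subtree below the segment is attached;
- a further child $z_-$ of $z_0$, of value $t$.

A leaf in the light child of link $z$ chooses parent $z_+$ with probability $h_z/t$, and $z_-$ otherwise. Its LCA with a leaf of the heavy subtree below is accordingly $z_+$ or $z_0$, so the mean value of this pair is exactly $h_z$. A pair in $S^2$ has LCA $z_+$ or $z_-$, and hence value $t$.

If a heavy node has two light children, attach all its leaves to it directly and give it value $t$. Its mass is at most $2\delta$. All remaining heavy nodes keep their values.

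We have used fewer than $2/\delta+9/\delta=k$ internal nodes. The mean kernel $g$ equals $t\ge h$ on the squares of some disjoint sets of mass at most $2\delta$, and equals $h$ elsewhere. By (4) and (7),

$$\Lambda(g)\ge\mathrm{TSD}_*-3t\delta-\tau\ge\mathrm{TSD}_*-C(\kappa/k)^\beta.\qquad∎$$

### A.4 The lower bound with exponent $\beta$

We prove the lower bound of Theorem 2. Since $\Delta_\alpha\ge\Delta_\alpha^{\mathrm{mix}}$, this also proves the lower bound of Theorem 1 for $\alpha\le3$.

**Rank.** Let $a_u$ be the vector of probabilities that each internal node is an ancestor of $u$. Theorems 5 and 6 of Zügner et al. (2022) state that, for $u\ne v$, the row vector of LCA probabilities is $(a_u\odot a_v)^\top R$. Here $\odot$ is the entrywise product and the matrix $R$ depends only on $B$. Hence

$$g_{A,B,\theta}(u,v)=\sum_z(R\theta)_z\,a_{u,z}\,a_{v,z}\qquad(u\ne v).$$

Off the diagonal, $g=g_{A,B,\theta}$ therefore agrees with a matrix of rank at most $k$.

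**The graph.** Let $N=2k+2$ and $t=(\kappa^\beta-1)N^{1/\alpha}$, so that $2^\beta-1\le t\le N$. Take $N$ blocks of $s$ vertices each. Distinct vertices are joined with weight $1+t$ within a block and weight $1$ otherwise.

Then $\rho$ is the weight divided by $Z=(n-1+t(s-1))/n$, and $1\le Z\le2$ for large $s$. Thus $\|\rho\|_\alpha\le1+tN^{-1/\alpha}=\kappa^\beta$. The hierarchy with one node per block and a root has a kernel that differs from $\rho$ only on the diagonal, where it equals $(1+t)/Z$. Therefore $\mathrm{TSD}_*\ge I-(1+t)/n$.

**The error.** Choose distinct vertices $u_i,v_i$ in each block $i$. Let $Y_{ij}=Z\rho(u_i,v_j)=1+t\mathbf 1[i=j]$ and $\hat Y_{ij}=Zg(u_i,v_j)$. The matrix $\hat Y$ has rank at most $k$. So we can take an orthogonal projector $\Pi$ of rank $N/2$ whose range lies in $\ker\hat Y$ and is orthogonal to the all-ones vector. It satisfies

$$\langle\Pi,\hat Y\rangle=0,\qquad\langle\Pi,Y\rangle=tN/2,\qquad\sum_{i,j}\Pi_{ij}^2=N/2,\qquad|\Pi_{ij}|\le1 .$$

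For $|\lambda|\le1/2$, the inequality $d(a,(1+\lambda)x)\ge0$ gives

$$d(a,x)\ge a\log(1+\lambda)-\lambda x\ge\lambda(a-x)-\lambda^2a .$$

Apply this with $\lambda=\eta\Pi_{ij}$, where $\eta=t/(2+2t)$:

$$\sum_{i,j}d(Y_{ij},\hat Y_{ij})\ge\frac N2\big(\eta t-\eta^2(1+t)\big)=\frac{Nt^2}{8(1+t)} .$$

Now average over independent uniform choices in the blocks. Each ordered pair of distinct vertices occurs as some $(u_i,v_j)$ with probability at most $1/(s(s-1))$. Hence

$$I-\Lambda(g)=\mathbb E\,d(\rho,g)\ge\Big(1-\frac1s\Big)\frac{t^2}{16N(1+t)} .$$

Finally, $t/(1+t)\ge1-2^{-\beta}$ and $t/N\ge(1-2^{-\beta})(\kappa/N)^\beta$. For large $s$ we obtain $\mathrm{TSD}_*-\mathrm{MIX}_k\ge c(\kappa/k)^\beta$. ∎

### A.5 Proof of Lemma 5

We use the following property of any three distinct leaves $o,u,v$:

$$o\wedge u\ne o\wedge v\quad\Longrightarrow\quad u\wedge v\text{ is the higher of }o\wedge u\text{ and }o\wedge v.\tag{11}$$

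Let $g=\rho_T$, which takes values in $[1/2,3/2]$. Put $e=g-\rho^*$ and $D=\mathbb Ee^2$. Then

$$\mathrm{TSD}(T^*)-\mathrm{TSD}(T)=\Lambda(\rho^*)-\Lambda(g)=\mathbb E\,d(\rho^*,g)+\Gamma,\qquad\Gamma:=\mathbb E\Big[(\rho-\rho^*)\log\frac{\rho^*}g\Big].$$

By (2), the first term is at least $D/3$. It remains to show that $|\Gamma|\le D/6$.

Let $u,v\in U$ and $x\in X$ be independent and uniform. The difference $\rho-\rho^*$ vanishes on $U^2\cup X^2$. At $(u,x)$ it equals $-\nu(f_1(u)-f_0)$, which has mean zero in $u$. Therefore

$$\Gamma=2\mu^2\,\mathbb E_{u,v,x}\big[(f_1(u)-f_0)(\log g(u,x)-\log g(v,x))\big].$$

We have $|f_1-f_0|\le1$, the logarithm is 2-Lipschitz on $[1/2,3/2]$, and $\rho^*$ is constant on $U\times X$. Writing $\Omega$ for the event $g(u,x)\ne g(v,x)$, we get

$$|\Gamma|\le4\mu^2\,\mathbb E_{u,v,x}\big[\mathbf 1_\Omega\,|e(u,x)-e(v,x)|\big].$$

Put $D_1=\mathbb E_{u,v}e(u,v)^2$ and $D_2=\mathbb E_{u,x}e(u,x)^2$. Then $D\ge\mu^2D_1+\mu D_2$.

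On $\Omega$, property (11) shows that $g(u,v)$ equals $g(u,x)$ or $g(v,x)$. But $|\rho^*(u,v)-\rho^*(u,x)|\ge1/4-\nu/2\ge1/5$. So on $\Omega$,

$$e(u,v)^2+e(u,x)^2+e(v,x)^2\ge1/50 .$$

It follows that $\Pr[\Omega]\le50(D_1+2D_2)\le50D/\mu^2$. Given $x$, the variables $e(u,x)$ and $e(v,x)$ are independent and identically distributed, so $\mathbb E_{u,v,x}(e(u,x)-e(v,x))^2\le2D_2\le2D/\mu$. By Cauchy–Schwarz,

$$|\Gamma|\le4\mu^2\sqrt{100D^2/\mu^3}=40\sqrt\mu\,D=D/6.\qquad∎$$

### A.6 Proof of Lemma 6

Pick one vertex from each type and name these vertices $1,\dots,L$. For $i<j$ let

$$\epsilon(i,j)=(g(i,j)-1-y_j)^2+\mathbf 1[i\wedge j\notin F],\qquad S=\sum_{i<j}\epsilon(i,j).$$

The left side of the lemma is at least the mean of $2S/L^2$ over independent uniform picks. Since $L=b^3$, it suffices to show that every pick satisfies $S\ge\frac b{96}(L/2-|F|)$.

Choose $o\le L/2$ with $\sum_{i>L/2}\epsilon(o,i)\le2S/L$. Call $i>L/2$ *good* if $\epsilon(o,i)<1/(16b^2)$, and *bad* otherwise. The number of bad indices satisfies $n_{\rm bad}\le32S/b$.

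Group the good indices into classes according to the node $o\wedge i$. This node lies in $F$, so there are at most $|F|$ classes. The labels of two indices in one class differ by less than $1/(2b)$. They are therefore equal, and the indices are congruent modulo $b$. Thus at least $L/2-n_{\rm bad}-|F|$ good indices $i$ have a next element $i^+$ in their class, and $i^+\ge i+b$.

For each such $i$, exactly $b/2$ indices $j$ with $i<j<i+b$ have a label of the opposite sign. Each bad $j$ occurs in at most $b/2$ of these pairs $(i,j)$. So at least

$$\frac b2\big(L/2-|F|-2n_{\rm bad}\big)$$

of the pairs have $j$ good.

In such a pair, $j$ lies in a different class from $i$ and $i^+$. By (11), $i\wedge j=j\wedge i^+$, so $g(i,j)=g(j,i^+)$. The target values of these two pairs are $1+y_j$ and $1+y_i$, which differ by at least $1/2$. Hence $\epsilon(i,j)+\epsilon(j,i^+)\ge1/8$.

The map $i\mapsto i^+$ is injective, so each term of $S$ is used at most twice. We conclude that

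$$2S\ge\frac b{16}\big(L/2-|F|-2n_{\rm bad}\big)\ge\frac b{16}(L/2-|F|)-4S,$$

which is the required bound. ∎

### A.7 The lower bound with exponent $2/3$

We construct a connected simple graph with $\kappa_\infty\le\kappa$ and loss at least $c(\kappa/k)^{2/3}$. By monotonicity of $\kappa_\alpha$, this completes the proof of Theorem 1.

Let $M=\lfloor\kappa/2\rfloor$, and let $b$ be the least even integer with $b^3\ge4k/M$. Then $b\le C(k/\kappa)^{1/3}$. Let $G$ consist of $M$ disjoint copies $H_1,\dots,H_M$ of $H$ with periodic labels. Its ratio $\rho$ lies in $[M/2,3M/2]$ within copies and is zero between them.

Joining hierarchies of the copies under a new root gives a TSD equal to $\log M$ plus the mean of their TSDs. Let $T^{**}$ be the join of $M$ copies of $T^*$.

Let $T$ be any hierarchy of $G$ with at most $k$ internal nodes. Let $T_i$ be its restriction to $H_i$, keeping all internal nodes whose clusters meet $H_i$. Let $T'$ be the join of the $T_i$.

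**Sharing a node between copies is costly.** For a node $z$ of $T$, let $q_{ij}(z)$ be the $Q$-probability of the part of its cell in $H_i\times H_j$. Assign $z$ to a copy $i(z)$ that maximizes $q_{ii}(z)$. Let $F_i$ be the set of nodes assigned to copy $i$, and put

$$s(z)=\sum_{i\ne i(z)}q_{ii}(z),\qquad q_\times(z)=\sum_{i\ne j}q_{ij}(z).$$

Let $x_i=\pi(V_z\cap H_i)$, and let $\xi_i$ be the vector of the masses $\pi(V_{z'}\cap H_i)$ over the internal children $z'$ of $z$. Its Euclidean norm is at most $x_i$. By (1),

$$q_{ij}=x_ix_j-\langle\xi_i,\xi_j\rangle\ge x_ix_j-\|\xi_i\|\|\xi_j\|\ge\sqrt{q_{ii}q_{jj}} .$$

The last step is Aczél's inequality: the difference of the squares of its two sides is $(x_i\|\xi_j\|-x_j\|\xi_i\|)^2$. Taking $j=i(z)$ and summing over $i\ne j$ gives $q_\times(z)\ge s(z)$.

Let $r_{z,i}\ge M/2$ be the mean of $\rho$ on the part of the cell in $H_i^2$, when this part is nonempty. Expanding $d$ shows that

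$$\mathrm{TSD}(T')-\mathrm{TSD}(T)=\sum_z\Big[q_\times(z)\,r_z+\sum_iq_{ii}(z)\,d(r_{z,i},r_z)\Big].$$

If $r_z\ge M/4$, the first term in the bracket is at least $Ms(z)/4$. Otherwise (2) gives $d(r_{z,i},r_z)\ge r_{z,i}/8\ge M/16$. In both cases the bracket is at least $Ms(z)/16$.

Let $\sigma_i$ be the fraction of pairs in $H_i^2$ whose LCA is outside $F_i$. Since $\sum_zs(z)=M^{-2}\sum_i\sigma_i$, we obtain

$$\mathrm{TSD}(T')-\mathrm{TSD}(T)\ge\frac1M\sum_i\frac{\sigma_i}{16}.$$

**Combining the copies.** Let $D_i=\mathbb E(\rho_{T_i}-\rho^*)^2$, computed in $H$. Apply Lemma 5, keep only the pairs in $U^2$, and then apply Lemma 6. As $\sum_i|F_i|\le k\le ML/4$,

$$\mathrm{TSD}(T^{**})-\mathrm{TSD}(T)\ge\frac1M\sum_i\Big(\frac{D_i}6+\frac{\sigma_i}{16}\Big)\ge\frac{\mu^2}{16\cdot48b^2}\Big(\frac12-\frac k{ML}\Big)\ge\frac{\mu^2}{3072\,b^2}.\tag{12}$$

This is at least $c(\kappa/k)^{2/3}$, and it does not depend on $n_0$.

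**Passing to simple graphs.** Keep $M,b,k$ fixed and let $n=Mn_0\to\infty$. Join each pair of distinct vertices independently with probability $2\rho(u,v)/(3M)$. Add $M-1$ edges to link the copies. By Hoeffding's inequality and union bounds, the following hold with probability tending to one.

- Every degree is $(1+o(1))\,2n/(3M)$. Hence $\kappa_\infty\le(1+o(1))\,3M/2\le\kappa$.
- Any two vertices in one copy have a common neighbor. Hence the graph is connected.
- For all $2^n$ vertex sets $S$ simultaneously, $P(S^2)$ and $Q(S^2)$ are within $o(1)$ of their values in $G$. For $P$, a deviation of $n^{7/4}$ in the edge count of a given set has probability $e^{-\Omega(n^{3/2})}$. For $Q$, use the degree estimate.

Consider the hierarchies with at most $\max\{k,M(L+2)+1\}$ internal nodes, which include $T^{**}$. By (1), all their values $p(z)$ and $q(z)$ change by $o(1)$, uniformly. The function $p\log(p/q)$ is uniformly continuous on $\{0\le p\le\kappa q,\ q\le1\}$. So their TSDs change by $o(1)$, uniformly. For large $n$, (12) holds in the simple graph with half the constant. ∎

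### A.8 Proof of Theorem 3

Take $H$ with $y_i=(-1)^i/2$ and $n=L/\mu$. Then $\kappa_\infty\le3/2$. By (2), $\mathrm{TSD}(T^*)=\mathbb E\,d(\rho^*,1)\ge\mu^2/12$. By Lemma 5, every optimal $T$ has $\rho_T=\rho^*$. Note that

$$\sum_{i,i'\le j}y_{\max\{i,i'\}}=\sum_{i\le j}(2i-1)y_i=(-1)^jj/2,\tag{13}$$

so $|f_0|=1/(2L)$.

Let $S$ be a cluster of an optimal $T$, and put $\zeta(S)=P(S^2)-Q(S^2)$. We claim that $|\zeta(S)|\le1/L$. Every $v\notin S$ has the same LCA with all vertices of $S$, so $\rho^*(v,\cdot)$ is constant on $S$. There are four cases.

- If $S\subseteq X$, then $|\zeta(S)|\le\nu^2|f_0|$.
- If $S$ meets both $U$ and $X$, then $\rho^*(v,\cdot)$ is nonconstant on $S$ for all $v\in U$. So $U\subseteq S$, and $\zeta(S)=f_0\,(\mu-\nu\pi(S\cap X))^2$.
- If $S$ lies in one type, then $|\zeta(S)|\le(\mu/L)^2$.
- Otherwise $S\subseteq U$ meets several types. Let $U_j$ be the last of them. Every $v\in U_{j-1}$ sees both $1+y_{j-1}$ and $1+y_j$ on $S$, so $U_{j-1}\subseteq S$. Then vertices of earlier types see both values too. Hence $S$ consists of $U_1,\dots,U_{j-1}$ and part of $U_j$. By (13), $|\zeta(S)|\le(\mu/L)^2\big(\frac{j-1}2+\frac{2j-1}2\big)$.

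The claim holds in each case.

Now let $T'$ be a pruning with at most $k$ internal nodes. By (1), $\sum_z|p(z)-q(z)|\le2k/L$, because each cluster appears at most twice. Since $|r_z-1|\le1/2$, (2) gives

$$\mathrm{TSD}(T')=\sum_zq(z)\,d(r_z,1)\le\sum_zq(z)(r_z-1)^2\le\frac12\sum_z|p(z)-q(z)|\le\frac kL=\frac k{\mu n}.\qquad∎$$

### A.9 Proof of Proposition 4

For the upper bound we may again assume $\alpha<\infty$. If $k$ is bounded, use $\mathrm{TSD}_*\le\log\kappa$. Otherwise apply (10), which holds for every $t>0$, with $t=N$ and $b_j=\lceil(N/2^j)^{1/4}\rceil$. This uses $O(N)$ nodes, so we can take $N$ of order $k$. The loss is at most $\tau+C$. By Jensen's inequality and (6),

$$\tau\le\frac1{\alpha-1}\log\sum_zp(z)\big(1+(r_z/N)^{\alpha-1}\big)\le\log(\kappa/k)+C .$$

For the lower bound, let $z$ be a node of any hierarchy, of mass $W$. Let $x$ be the largest mass of an internal child of $z$, or zero if there is none. By (1), $p(z)\le2(W-x)$ and $q(z)\ge W(W-x)$. So $r_z\le2/W\le2/p(z)$. Since the entropy of $p$ is at most $\log k$, we get $\mathrm{TSD}_k\le\log(2k)$. A perfect matching with $\lfloor\kappa/2\rfloor$ edges has $\kappa_\infty\le\kappa$ and $\mathrm{TSD}_*\ge\log\lfloor\kappa/2\rfloor$, which gives the bound. ∎
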